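# How Sparse Can a Differentiable Graph Test Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Friedman–Rafsky and $k$-nearest-neighbour two-sample tests use a graph with $O(n)$ edges on $n$ points. Djolonga and Krause made them differentiable by averaging over a Gibbs measure at temperature $\lambda$, which puts weight on every pair of points. We determine how much of this density is necessary. Consider continuous relaxations of the two graphs, for points in the unit ball of $\mathbb R^d$, whose average edge is at most $\lambda$ longer than under the Gibbs measure. For fixed $k$, large $n$, $d\ge C\log n$ and $\lambda\le c/\log n$, we show that the least possible worst-case number of edges has order $n\min\{n,d,\lambda^{-2}\}$. If the relaxation may not depend on how the points are numbered, the order is $n\min\{n,d\}$. At sufficiently low temperature, both quantities are asymptotic to $dn$ when $1\ll d\ll n$. The lower bounds are topological. The dimension-free upper bound comes from a smooth sparsifier, which also reproduces the normalized smoothed statistic to within $\lambda$, for all configurations and labellings at once.

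## 1 Introduction

An implicit generative model can be trained by adjusting it until a two-sample test no longer distinguishes its output from the data. Gradient methods require the statistic of the test to be differentiable in the sample points. The Friedman–Rafsky (FR) test [2] and the $k$-nearest-neighbour ($k$-NN) test [3, 4] fail this requirement. They build a short graph on the pooled sample and count the edges joining the two samples, and this count jumps whenever the graph changes.

Djolonga and Krause [1] removed the jumps by replacing the shortest graph with the edge marginals of a Gibbs measure. In doing so they replaced a graph with $O(n)$ edges by a complete one. They also pointed to a connection with spectral sparsifiers, which suggests that most of these edges could be discarded. However, sparsifying each configuration separately brings the jumps back. We therefore ask how many edges a graph test needs if its weights must vary continuously and its edges must be about as short as those of the smoothed test.

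We answer this question up to constant factors, for points in the unit ball with $d\ge C\log n$ and $\lambda\le c/\log n$. A test that ignores the numbering of the points needs order $\min\{n,d\}$ edges per point in the worst case, and this many suffice. Thus, once the dimension is comparable to the batch size, the complete graph of [1] is optimal among such tests up to a constant. A test that uses the numbering needs order $\min\{n,d,\lambda^{-2}\}$ edges per point, and again this many suffice. The classical graphs meet every requirement except continuity, so the extra edges are the cost of continuity.

**Related work.** The effect of the number of edges on power has been studied, for example, by Kanekar [5]. Relaxations that can return sparse vectors include sparsemax [6] and SparseMAP [7]. Other general relaxations are given in [8, 9], and we use the perturbed optimizers of [8] as a building block. Trade-offs between accuracy and Lipschitz constants are known for soft maxima [10] and spanning trees [11]. We know of no earlier nontrivial worst-case bound on the number of edges of a general continuous relaxation of these geometric graphs.

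The closest result in spirit is due to Dym, Lawrence and Siegel [12]. They show that point clouds cannot be ordered continuously when $d\ge2$, and bound the number of orderings over which one must average instead. Our use of Brouwer's theorem is a variant of the classical Knaster–Kuratowski–Mazurkiewicz argument. The Borsuk–Ulam theorem for binary trees that we use goes back to Gromov [13]; see also [14, 15].

Sampling edges according to their spanning-tree marginals is due to Spielman and Srivastava [16]. Their theorem treats one graph at a time, whereas we need a single draw of the randomness to serve all configurations. We obtain this from Gaussian sketches of distances, in the spirit of [18], and the change of measure used in PAC-Bayesian margin bounds [19].

## 2 Graph Tests and Their Relaxations

Let $\mathcal X$ be the set of tuples $X=(x_1,\dots,x_n)$ of distinct points in the closed unit ball of $\mathbb R^d$. We write $\ell_e$ for the Euclidean length of an edge $e$. For a labelling $\pi:\{1,\dots,n\}\to\{1,2\}$, the vector $\Delta_\pi$ indicates the edges whose endpoints have different labels.

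**The classical tests.** For FR, the edge set $E$ consists of the unordered pairs, and the *valid* subsets of $E$ are the spanning trees. We let $E_i$ be the set of edges incident to $i$, and we put $k=1$. For $k$-NN, the edges are directed, $E_i$ is the set of edges entering $i$, and a set is valid if it has exactly $k$ edges in each $E_i$. Throughout, $n>k$, and unspecified constants depend only on $k$.

Every valid set has $m$ edges, where $m=n-1$ or $m=kn$ respectively. Let $\mathcal P\subset[0,1]^E$ be the convex hull of their indicator vectors. The classical statistic is $\langle\Delta_\pi,\mathbf 1_U\rangle$, where $U$ is the shortest valid set.

In both cases the valid sets are the bases of a matroid, whose rank function we denote by $\operatorname{rk}$. Every $\nu\in\mathcal P$ satisfies $\nu(F)\le\operatorname{rk}F$ for $F\subseteq E$. For any costs $c\in\mathbb R^E$, the greedy algorithm gives

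$$
\langle c,\nu\rangle-\min_U c(U)=\int_{\mathbb R}\big(\operatorname{rk}\{c\le t\}-\nu\{c\le t\}\big)\,dt .\tag{1}
$$

When $c=\ell$, we call this quantity the *excess* of $\nu$ and denote it by $\operatorname{ex}(\nu)$.

**The smoothed tests.** Draw a valid set $U$ with probability proportional to $\exp(-\ell(U)/\lambda)$, and let $\mu=\mu^\lambda(X)\in\mathcal P$ be its edge marginals. The statistic of [1] is $\langle\Delta_\pi,\mu\rangle$. There are at most $n^m$ valid sets, so the Gibbs variational principle gives

$$
\operatorname{ex}(\mu)\le\lambda m\log n.\tag{2}
$$

**General relaxations.** A *relaxation* is any continuous map $\nu:\mathcal X\to\mathcal P$, and its statistic is $\langle\Delta_\pi,\nu(X)\rangle$. We write $\nu_{ij}$ for the weight of the edge of $E_i$ whose other endpoint is $j$.

- Its *size* is the maximum over $X$ of the number of edges with positive weight.
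- It is *$\lambda$-tight* if $\langle\ell,\nu\rangle\le\langle\ell,\mu^\lambda\rangle+\lambda m$ at every $X$.
- It is *symmetric* if renumbering the points renumbers the weights in the same way.

The Gibbs relaxation is symmetric. A relaxation that is not symmetric still gives a valid permutation test, provided that the pooled sample is shuffled before the graph is built.

## 3 The Number of Edges

Let $s(n,d,\lambda)$ be the least size of a $\lambda$-tight relaxation, and $s_{\rm sym}(n,d,\lambda)$ the least size of a symmetric one. Unless stated otherwise, all results hold for both FR and $k$-NN.

**Theorem 1.** *There are constants $c,C>0$ such that, if $n\ge C$, $d\ge C\log n$ and $0<\lambda\le c/\log n$, then*

$$
s(n,d,\lambda)=\Theta\big(n\min\{n,d,\lambda^{-2}\}\big),\qquad s_{\rm sym}(n,d,\lambda)=\Theta\big(n\min\{n,d\}\big).
$$

*Both orders are attained by infinitely differentiable relaxations.*

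At low temperature we can also identify the leading constant.

**Theorem 2.** *For all $n,d,k$ there is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$,*

$$
(d+k)\Big(n-k(2d+1)\big\lceil n\,\mathrm e^{-d/8}\big\rceil\Big)\le s(n,d,\lambda)\le s_{\rm sym}(n,d,\lambda)\le(d+k)n .
$$

*For FR with $d\ge n-1$ and $\lambda\le\lambda_0$, we have $s(n,d,\lambda)=\binom n2$.*

The ratio of the outer bounds tends to one when $d\to\infty$ and $n/d\to\infty$. In that range, continuity costs asymptotically one additional edge for each coordinate of the data.

**Scope of the bounds.** Size is a worst-case quantity. The configurations at which many edges have positive weight form an open set, so they occur with positive probability under any density that is positive on the ball. We do not claim that they are typical. The lower bounds exclude every continuous, tight scheme with a smaller fixed edge budget, such as a truncation to short neighbour lists. The upper bounds concern the number of edges, and make no claim about running time or the magnitude of the derivatives.

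## 4 Hard Configurations and Sparse Constructions

**Forcing many edges.** Our hard configurations consist of *queries* and *anchors*. The points nearest to a query are anchors, and the relaxation has to choose among them. The following lemma charges it for choosing badly.

**Lemma 1.** *Let $t_0<t_1$. Let $I$ be a set of points at pairwise distances at least $t_1$, each of which has at least $k$ other points within distance $t_0$. Then every $\nu\in\mathcal P$ satisfies*

$$
\operatorname{ex}(\nu)\ge(t_1-t_0)\sum_{i\in I}\Big(k-\sum_{j:\,\ell_{ij}<t_1}\nu_{ij}\Big).
$$

**Theorem 3.** *There are constants $c,C>0$ such that the following hold for $n\ge C$ and $d\ge C\log n$.*

*(i) Let $\lambda\le c/\log n$ and $D_*=\min\{n,d,\lambda^{-2}\}$. Every $\lambda$-tight relaxation has a configuration at which $\Omega(nD_*)$ edges each have weight $\Omega(1/D_*)$.*

*(ii) Every symmetric relaxation whose excess is everywhere at most $m/400$ has size at least $n\min\{n,d\}/32$.*

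For (i), we move each query towards the anchors that it neglects and take a fixed point. In the unit ball, a query can adjust its distances to $D$ anchors independently by about $D^{-1/2}$ each. This matters as long as it exceeds $\lambda$, which explains the term $\lambda^{-2}$. For (ii), the anchors form tiny clusters, and we rotate their parts until every query treats all anchors of its cluster equally.

**Breaking ties.** Let $\zeta\in[0,1]^E$ have iid coordinates whose density is $C^\infty$ on $\mathbb R$. Following [8], define

$$
\Phi(c)=\mathbb E\min_U\,(c+\zeta)(U),\qquad \mathsf M(c)=\nabla\Phi(c)\in\mathcal P .
$$

The function $\Phi$ is smooth and concave. Its gradient $\mathsf M(c)$ is the expected indicator of the minimizer, whose $c$-cost is at most $\min_Uc(U)+m$. Applying $\mathsf M$ after a generic perturbation of the lengths gives the first upper bound.

**Theorem 4.** *For every $\epsilon>0$ there is a smooth symmetric relaxation of size at most $m+dn$ whose excess is everywhere at most $\epsilon m$.*

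**A differentiable sparsifier.** The second upper bound does not depend on the dimension, and it approximates the smoothed test itself.

**Theorem 5.** *Let $0<\eta\le\min\{\lambda,1\}$. In every dimension there is a smooth relaxation $\nu$ of size $O(n(\eta^{-2}+\log n))$ such that, for all $X\in\mathcal X$ and all labellings $\pi$,*

$$
|\langle\ell,\nu-\mu^\lambda\rangle|\le\eta m,\qquad|\langle\Delta_\pi,\nu-\mu^\lambda\rangle|\le\eta m .
$$

After division by $m$, the statistic and every quantile of its permutation distribution therefore move by at most $\eta$. The construction penalizes each edge by a fixed random number divided by its Gibbs marginal. The main step is to show that one draw of these numbers works everywhere.

**Lemma 2.** *Let $0<\kappa\le\min\{\lambda,1\}$. There is $L\ge1$ such that a uniformly random $\xi\in(0,1]^E$ has the following property with probability at least $1-2\mathrm e^{-n}$. For every $X\in\mathcal X$ and every $f$ in the convex hull of the vectors $\pm\ell(X)$ and $\pm\Delta_\pi$, put*

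$$
c_e=\frac{f_e}{\kappa}+\frac{\xi_e}{L\mu_e},\qquad\nu=\mathsf M(c).
$$

*Then $\nu$ has $O(n(\kappa^{-2}+\log n))$ nonzero entries, and $\langle f,\nu-\mu\rangle\le9\kappa m$.*

Theorem 1 follows from these results. The upper bounds are given by the Gibbs relaxation, Theorem 4 with $\epsilon=\lambda$, and Theorem 5 with $\eta=\lambda$. The lower bounds are given by Theorem 3, since by (2) a tight relaxation has excess at most $\lambda m(1+\log n)\le m/400$. All remaining proofs are in Appendix A.

## 5 Conclusion

In the range of Theorem 1, the smoothed FR and $k$-NN graphs can be replaced by smooth, tight relaxations with order $\min\{n,d,\lambda^{-2}\}$ edges per point, and not by sparser continuous ones. The dimension-free saving is available only to tests that break the symmetry between the points. We have not determined the answer at higher temperatures, or at moderate temperatures when $d\ll\log n$. It also remains open whether a sparsifier as in Theorem 5 can be evaluated faster than the dense statistic.

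## A Proofs

We write $\mathbf b_1,\dots,\mathbf b_d$ for the standard basis. We call unit vectors *nearly orthogonal* if their pairwise inner products are at most $1/10$ in absolute value. Random sign vectors and Hoeffding's inequality give $n$ such vectors in any dimension at least $d/2$, provided that $d\ge C\log n$.

**Proof of Lemma 1.** For $t\in(t_0,t_1)$, let $F=\{\ell\le t\}$ and $F'=F\setminus\bigcup_{i\in I}E_i$. An independent subset of $F'$ stays independent if we add $k$ edges of $F\cap E_i$ for each $i\in I$. For $k$-NN this is immediate. For FR the added edges are pendant, because no edge of $F$ joins two points of $I$. Hence $\operatorname{rk}F\ge\nu(F')+k|I|$, so

$$
\operatorname{rk}F-\nu(F)\ge\sum_{i\in I}\big(k-\nu(F\cap E_i)\big).
$$

Now use (1), whose integrand is nonnegative for all $t$. ∎

**Proof of Theorem 3(i).** Let $D=\lfloor\min\{n/2,d/2,c_1\lambda^{-2}\}\rfloor$, where the small constant $c_1$ is chosen below. For large $n$ we have $D\ge2k$.

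*The configuration.* Place $D$ anchors at $\mathbf b_j/10$, $j\le D$. For the other $N=n-D$ points, the queries, take nearly orthogonal $v_i\in\mathbb R^{d-D}$ and set

$$
x_i=\Big(\frac{z_i}{2\sqrt D},\ \sqrt{1-\frac{\|z_i\|^2}{4D}}\;v_i\Big),\qquad z_i\in[0,1]^D .
$$

The squared distance from query $i$ to anchor $j$ is $1.01-z_{ij}/(10\sqrt D)$. Let $t_0$ and $t_1$ be the distances at $z_{ij}=1$ and $z_{ij}=0$. Then $\delta=t_1-t_0\ge1/(21\sqrt D)$. The lengths fall into three levels:

1. anchor–anchor edges all have length $\sqrt2/10$;
2. query–anchor edges have length in $[0.95,1.01]$;
3. query–query edges have length at least $\sqrt{2-2(1/4+1/10)}>1.14$.

*The fixed point.* Let $\varphi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,1/(4D)]$ and to $0$ on $[1/(2D),1]$. By Brouwer's theorem there is a configuration of this form with $z_{ij}=\varphi(\nu_{ij})$ for all queries $i$ and anchors $j$. We fix it.

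Call a query *dense* if at least $D/2$ of its anchor edges have weight above $1/(4D)$, and *sparse* otherwise. Let $N_{\rm d}$ and $N_{\rm s}$ be their numbers. A sparse query has at least $D/2\ge k$ anchors at distance $t_0$. Each of its edges shorter than $t_1$ has weight below $1/(2D)$, so these edges have total weight at most $1/2$. Lemma 1 gives

$$
\operatorname{ex}(\nu)\ge k\delta N_{\rm s}/2.\tag{3}
$$

*The Gibbs excess.* Call a valid set *regular* if it minimizes the sum of the levels of its edges. A regular set consists of a valid set on the anchors together with $k$ anchor edges for each query. The shortest valid set is regular.

Any other valid set admits a single exchange of edges that lowers a level, and hence shortens the set by at least $1/10$. Each valid set arises from at most $|E|^2\le n^4$ such exchanges. The irregular sets thus have Gibbs probability at most $n^4\mathrm e^{-1/(10\lambda)}$. They contribute at most $2mn^4\mathrm e^{-1/(10\lambda)}\le\lambda m$ to the excess, if $c$ is small.

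Conditionally on regularity, the queries choose their $k$-sets independently, and the anchors contribute no excess. A dense query contributes at most $k\delta$. A sparse query has at least $\binom{\lceil D/2\rceil}{k}$ optimal choices. Since $x\mathrm e^{-x/\lambda}\le\lambda$, its expected excess is at most

$$
\lambda\binom Dk\Big/\binom{\lceil D/2\rceil}{k}=O(\lambda).
$$

Therefore $\operatorname{ex}(\mu)\le k\delta N_{\rm d}+O(\lambda N)$.

Tightness and (3) now give $N_{\rm s}/2-N_{\rm d}\le O(\lambda\sqrt D)N$, which is at most $N/8$ for small $c_1$. Hence $N_{\rm d}\ge N/4$, and at least $nD/16$ edges have weight above $1/(4D)$. ∎

**Proof of Theorem 3(ii).** Let $q$ be the largest power of two not exceeding $\min\{d-1,n/2\}$. Then $q\ge\min\{n,d\}/4\ge k$.

*The configuration.* Form $\lfloor n/(2q)\rfloor$ groups, each with $q$ anchors and $q$ queries. There are at least $n/4$ queries. Using one family of nearly orthogonal vectors, give group $b$ the centre $v_b/2$, and put each of its queries $i$ at $v_b/2+v_i/10$. Leftover points are placed like the queries of the first group, and play no further role.

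Identify the anchors of each group with the leaves of a complete binary tree. Let $\mathcal V$ be the set of internal nodes of this forest. For $w\in\mathcal V$, let $h_w$ equal $1$ on the leaves below the left child of $w$, equal $-1$ on those below the right child, and vanish elsewhere. Given $u\in\mathcal M=(S^{d-1})^{\mathcal V}$, put anchor $a$ of group $b$ at

$$
x_a(u)=v_b/2+10^{-3}\sum_{w}3^{-\operatorname{depth}(w)}h_w(a)\,u_w .
$$

Two anchors of a group are distinct, because the term of their last common ancestor dominates all later terms. Each query is within $0.11$ of its own anchors, and at least $0.13$ from every other point.

*The symmetry.* Let $\mathcal G$ be the product of the automorphism groups of the trees. It has order $2^{|\mathcal V|}$. For $\sigma\in\mathcal G$ we have $h_w\circ\sigma^{-1}=\pm h_{\sigma w}$. Using the same signs, let $\mathcal G$ act on $\mathcal M$ and on $(\mathbb R^{d-1})^{\mathcal V}$ by $(\sigma u)_{\sigma w}=\pm u_w$. Then $x_{\sigma a}(\sigma u)=x_a(u)$, so the action only renumbers the anchors. It is free on $\mathcal M$, since the anchors are distinct.

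Every continuous equivariant map $\mathcal M\to(\mathbb R^{d-1})^{\mathcal V}$ has a zero. Indeed, these maps are the sections of a vector bundle over the closed manifold $\mathcal M/\mathcal G$, whose rank equals the dimension of the base. Deleting the last coordinate of each $u_w$ gives one such map. It has $2^{|\mathcal V|}$ nondegenerate zeros, which form a single orbit. The mod 2 Euler number of the bundle is therefore one, and every section vanishes somewhere.

*The count.* Apply this to the map whose $w$-th component lists the $q$ numbers $\sum_a h_w(a)\nu_{ia}$, where $i$ runs over the queries in the group of $w$, padded with zeros. This map is equivariant because $\nu$ is symmetric.

The functions $h_w$ of a tree span all functions on its leaves that sum to zero. At a zero of the map, each query therefore gives the same weight to all its anchors. By Lemma 1, the number of queries for which this weight vanishes is at most $(m/400)/(0.02k)\le n/8$. At least $n/8$ queries thus have $q$ anchor edges each. ∎

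**Proof of Theorem 2.** The upper bound follows from Theorem 4, proved below. By (2), it suffices to prove the lower bounds for relaxations whose excess is everywhere smaller than some $\epsilon_0(n,d,k)>0$. We may assume that the claimed bound is positive, and rescale into the unit ball at the end.

A greedy choice gives at least $\mathrm e^{d/8}$ vectors in $\{\pm1\}^d$ at pairwise Hamming distances greater than $d/4$. Take $\lceil n\mathrm e^{-d/8}\rceil$ widely separated copies of the sites $0,\pm\mathbf b_1,\dots,\pm\mathbf b_d$, and put $k$ distinct anchors near each site. All remaining points are queries. Assign each query a copy and a code vector $s$, using no pair twice. In the coordinates of its copy, place it at the point $y$ with

$$
y_j=s_j(1/2-z_j),\qquad z\in[-\delta,\delta]^d .
$$

Its squared distance to the site $0$ is $\varrho=\|y\|^2$, and to the site $s_j\mathbf b_j$ it is $\varrho+2z_j$. For small $\delta$, all other sites and queries are at squared distance greater than $\varrho+2\delta$. Put the anchors so close to their sites that these squared distances change by at most $\delta/2$.

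Let $w_j$ be the total weight that the query gives to the anchors at $s_j\mathbf b_j$. Brouwer's theorem gives a configuration at which

$$
z_j=-\delta+2\delta\min\{1,2d\,w_j\}
$$

for all queries and all $j$. Fix a query, and call the site $s_j\mathbf b_j$ *light* if $w_j<1/(2d)$. The light sites have total weight below $1/2$, and the others have $z_j=\delta$. We apply Lemma 1 to this single query in two cases.

- Suppose that some $w_j=0$. Take $t_0^2=\varrho-3\delta/2$ and $t_1^2=\varrho-\delta/2$. The anchors at $s_j\mathbf b_j$ are within $t_0$, and only anchors at light sites are closer than $t_1$.
- Suppose that an anchor at $0$ has weight zero, so that this site has weight at most $k-1$. Take $t_0^2=\varrho+\delta/2$ and $t_1^2=\varrho+3\delta/2$. The anchors at $0$ are within $t_0$, and only they and the anchors at light sites are closer than $t_1$.

In both cases the excess is at least $(t_1-t_0)/2$, which is bounded away from zero. For small $\epsilon_0$ neither case occurs, so every query has at least $d+k$ anchor edges of positive weight.

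Finally, consider FR with $d\ge n-1$. If $t_0<t_1$ are small and their ratio is close to one, then every $\ell\in[t_0,t_1]^E$ is realized by a nearly regular simplex. Cholesky factorization makes this simplex continuous in $\ell$. Take a fixed point of $\ell_e=t_0+(t_1-t_0)\min\{1,2n\nu_e\}$. If some $\nu_e=0$, then Lemma 1 applied to an endpoint of $e$ gives excess at least $(t_1-t_0)/2$. ∎

**Proof of Theorem 4.** We work on the open subset of $\mathbb R^{dn}$ formed by tuples of distinct points of norm less than $2$. For a polynomial $\gamma(x,y)$ of degree at most $2n$, symmetric in the FR case, put

$$
c_{ij}(X)=\ell_{ij}+\gamma(x_i,x_j).
$$

For fixed $X$, Lagrange interpolation shows that the affine map $\gamma\mapsto c(X)$ is onto $\mathbb R^E$. By parametric transversality, for almost every $\gamma$ the map $X\mapsto c(X)$ misses any given finite family of subspaces of codimension greater than $dn$. Apply this to the subspaces defined by equalities between coordinates. We obtain $\gamma$ with $|\gamma|\le\epsilon/3$ on the domain such that $c(X)$ always has at least $|E|-dn$ distinct entries.

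All optimal bases of a matroid have the same multiset of costs. The edges lying in $c(X)$-optimal sets therefore take at most $m$ distinct values, so there are at most $m+dn$ such edges.

Call $t\in(0,\epsilon/3]$ *admissible at $X$* if the valid sets of cost at most $\min_Uc(U)+mt$ together cover at most $m+dn$ edges. The admissible values form an interval, which is unchanged by renumbering the points. Every $X$ has a neighbourhood on which one value is admissible throughout, because the sets that are suboptimal at $X$ remain so by a positive margin. A partition of unity, followed by averaging over renumberings, gives a smooth invariant admissible function $t(X)$.

The relaxation $\mathsf M(c(X)/t(X))$ is smooth and symmetric, and has size at most $m+dn$. Its excess is at most $mt+2m\epsilon/3\le\epsilon m$. ∎

**Proof of Lemma 2.** The parameter $L\ge1$ is fixed at the end.

*Step 1: reduction to two sums.* Let $\theta_e\le c_e$ be the least $t$ for which $e$ lies in the matroid span of $\{c\le t\}$. Define

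$$
g_e=(\theta_e-f_e/\kappa)_+,\qquad r_e=L\mu_e(1+g_e),
$$

$$
G=\sum_e\mu_eg_e,\qquad W=\sum_e\min\{1,r_e^2/\xi_e^2\}.
$$

Then $\sum_er_e=L(m+G)$, and $\theta_e\le c_e$ gives

$$
L\mu_eg_e\le\xi_e.\tag{4}
$$

If $c_e>\theta_e+1$, the greedy algorithm rejects $e$ under every perturbation $\zeta$. Hence $\nu_e>0$ implies $\xi_e\le r_e$, and $\nu$ has at most $W$ nonzero entries.

The sets $\{\theta\le t\}$ and $\{c\le t\}$ have the same rank for all $t$, so $\min_Uc(U)=\min_U\theta(U)\le\langle\theta,\mu\rangle$. Consequently,

$$
\langle f,\nu\rangle/\kappa\le\langle c,\nu\rangle\le\langle\theta,\mu\rangle+m\le\langle f,\mu\rangle/\kappa+G+m .
$$

It remains to show that $G\le8m$ and $W=O(n(\kappa^{-2}+\log n))$.

*Step 2: a finite list.* Put $w_e=\mathrm e^{-\ell_e/\lambda}$ and $R_e=\mu_e/w_e$. We claim that there are a constant $C_1\ge1$ and a list $\mathcal L$, independent of $X,f,\xi,L$, with $\log|\mathcal L|=O(n\log(n/\kappa))$, that always contains a pair $(\lceil\theta\rceil,\tilde R)$ with

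$$
R_e\le\tilde R_e\le C_1R_e\quad\text{for all }e.
$$

The vector $\lceil\theta\rceil$ is determined by a $c$-optimal valid set and the ceilings of its $m$ costs. The edges with $\mu_e\ge1/(2|E|)$ have total marginal greater than $m-1$, so they have full rank. Those $m$ costs therefore lie in $[-2/\kappa,\,2/\kappa+2|E|]$, which gives the required count.

For FR, $R_e$ is the effective resistance under the conductances $w$, by Kirchhoff's formula. By [17], a weighted graph with Laplacian $\Lambda$ has a reweighted subgraph with $O(n)$ edges whose Laplacian lies between $\Lambda$ and $2\Lambda$. Here its weights are at most $2n$. Raise each of them to at least $\mathrm e^{-2/\lambda}$, and round up to a power of two. The new Laplacian lies between $\Lambda$ and $6\Lambda$, so we may take $\tilde R$ to be six times its resistances. Each of its edges has $O(\log n+1/\kappa)$ possible weights.

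For $k$-NN and $e\in E_i$, we have $R_e=\sigma_{k-1}(E_i\setminus e)/\sigma_k(E_i)$, where $\sigma_j$ is the elementary symmetric polynomial in the weights $w$. The ratio $\sigma_{k-1}(E_i\setminus e)/\sigma_{k-1}(E_i)$ is the probability that a Gibbs $(k-1)$-subset omits $e$. Inclusion probabilities increase with the weight and sum to $k-1$. This ratio thus lies in $[1/k,1]$ unless $e$ is among the $k-1$ shortest edges of $E_i$. For each $i$ it suffices to record those edges and, up to a factor of two, $k$ numbers whose logarithms are $O(\log n+1/\kappa)$ in absolute value. This proves the claim.

*Step 3: a random sketch.* Write $f=f^+-f^-$, where $f^\pm$ are nonnegative combinations of $\ell$ and the $\Delta_\pi$ with total coefficient at most one. Each $h\in\{\ell,f^+,f^-\}$ is bounded by $2$ and has the form

$$
h_{ij}=\|v_i-v_j\|^2,\qquad\|v_i\|\le1 .
$$

For $\ell$, this follows from Schoenberg's theorem [20] that $(\mathbb R^d,\|x-y\|^{1/2})$ embeds isometrically in Hilbert space, with the origin sent to $0$. For $\Delta_\pi$, take $v_i\in\{0,1\}$. Combinations are obtained by scaled direct sums.

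Let $\Gamma$ be the Gram matrix of the $v_i$. Put $D=\lceil64A^2/\kappa^2\rceil$, where the constant $A\ge5$ is chosen below. Draw $Y_1,\dots,Y_D$ independently from $\mathcal N(0,I+\Gamma)$, and set

$$
\tilde h_{ij}=\frac1D\sum_{t=1}^D(Y_{ti}-Y_{tj})^2-2 .
$$

Then $\tilde h_e-h_e$ has the law of $(h_e+2)(\chi_D^2/D-1)$. The bound $\mathbb E\,\mathrm e^{t(\chi^2_D-D)}\le\mathrm e^{2Dt^2}$, valid for $|t|\le1/4$, gives $\mathbb E\exp(A|\tilde h_e-h_e|/\kappa)\le4$.

Do this independently for the three choices of $h$, and put $\varepsilon_e=\kappa^{-1}\sum_h|\tilde h_e-h_e|$. Then

$$
\mathbb E\,\mathrm e^{A\varepsilon_e}\le64,\qquad\mathbb P(\varepsilon_e\le1)\ge\tfrac12.\tag{5}
$$

A *sketch* consists of the $3D$ Gaussian vectors and the element of $\mathcal L$ from Step 2. Let $\rho$ be its law. Let $\rho_0$ be the law of $3D$ independent standard Gaussian vectors and an independent uniform element of $\mathcal L$. Since $\mathrm{KL}(\mathcal N(0,I+\Gamma)\,\|\,\mathcal N(0,I))\le\operatorname{tr}\Gamma/2\le n/2$, we have

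$$
\mathrm{KL}(\rho\|\rho_0)+n\le K:=\tfrac32Dn+\log|\mathcal L|+n+m=O\big(n(\kappa^{-2}+\log n)\big).
$$

From the sketch alone, define $\tilde f=\tilde f^+-\tilde f^-$ and

$$
\tilde\mu_e=\tilde R_e\mathrm e^{-\tilde\ell_e/\lambda},\qquad\tilde g_e=(\lceil\theta_e\rceil-\tilde f_e/\kappa)_+,
$$

$$
\tilde r_e=L\tilde\mu_e(1+\tilde g_e),\qquad u_e=\min\Big\{1,\frac{L\tilde\mu_e(\tilde g_e-2)_+}{3C_1}\Big\}.
$$

As $\kappa\le\lambda$, we have $\mathrm e^{-\varepsilon_e}\mu_e\le\tilde\mu_e\le C_1\mathrm e^{\varepsilon_e}\mu_e$. Also $g_e-\varepsilon_e\le\tilde g_e\le g_e+1+\varepsilon_e$. It follows that

$$
\mathrm e^{-2\varepsilon_e}r_e\le\tilde r_e\le2C_1\mathrm e^{2\varepsilon_e}r_e,\qquad u_e\le\mathrm e^{2\varepsilon_e}r_e.\tag{6}
$$

Using (4) as well, we get

$$
\frac{L\mu_e(g_e-3)_+}{9C_1}\le u_e\le\xi_e\qquad\text{whenever }\varepsilon_e\le1.\tag{7}
$$

*Step 4: one draw for all sketches.* Put

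$$
\tilde W=\sum_e\min\{1,\tilde r_e^2/\xi_e^2\},\qquad V=\#\{e:\xi_e<u_e\}.
$$

For a fixed sketch and random $\xi$, both are sums of independent $[0,1]$-valued terms. The $e$-th term has mean at most $2\tilde r_e$ in the first sum, and mean $u_e$ in the second. Hence both

$$
Z_1=\tilde W-4\sum_e\tilde r_e\qquad\text{and}\qquad Z_2=\tfrac12\sum_eu_e-V
$$

satisfy $\mathbb E_\xi\,\mathrm e^{Z}\le1$. By Fubini's theorem and Markov's inequality, both satisfy $\mathbb E_{\rho_0}\mathrm e^{Z}\le\mathrm e^n$ with probability at least $1-2\mathrm e^{-n}$. Fix such a $\xi$.

The inequality $\mathbb E_\rho Z\le\mathrm{KL}(\rho\|\rho_0)+\log\mathbb E_{\rho_0}\mathrm e^Z$ holds for every $\rho$, including those that depend on $\xi$. For all $X$ and $f$ we therefore have

$$
\mathbb E_\rho\tilde W\le4\,\mathbb E_\rho\sum_e\tilde r_e+K,\qquad\mathbb E_\rho\sum_eu_e\le2\,\mathbb E_\rho V+2K.\tag{8}
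$$

*Step 5: closing the estimates.* By (5) and (6),

$$
\mathbb E_\rho\tilde W\ge\tfrac12\mathrm e^{-4}W,\qquad\mathbb E_\rho\sum_e\tilde r_e\le128\,C_1L(m+G).
$$

The first inequality of (8) thus gives

$$
W\le C_2\big(L(m+G)+K\big),\tag{9}
$$

where $C_2$ depends only on $C_1$.

By (6) and (7),

$$
\mathbf 1\{\xi_e<u_e\}\le\mathbf 1\{\varepsilon_e>1\}\,\mathrm e^{4\varepsilon_e}\min\{1,r_e^2/\xi_e^2\},
$$

so (5) gives $\mathbb E_\rho V\le64\,\mathrm e^{4-A}W$. By (5) and (7), we also have $\mathbb E_\rho\sum_eu_e\ge L(G-3m)/(18C_1)$. The second inequality of (8) now yields

$$
L(G-3m)\le36\,C_1\big(64\,\mathrm e^{4-A}W+K\big).
$$

Choose $A$ so that $36\cdot64\,C_1C_2\,\mathrm e^{4-A}\le1/2$. Substituting (9) gives

$$
G\le7m+(72C_1+1)K/L.
$$

The number $K$ does not depend on $L$, so we may take $L=(72C_1+1)K/m\ge1$. Then $G\le8m$, and (9) gives $W=O(K)$. ∎

**Proof of Theorem 5.** Take $L$ and $\xi$ from Lemma 2 with $\kappa=\eta/10$. List the vectors $\pm\ell(X)$ and $\pm\Delta_\pi$ as $f^1,\dots,f^J$. For a probability vector $y\in\mathbb R^J$, let $f_y=\sum_jy_jf^j$, and let $c_y$ be the corresponding costs in Lemma 2. With $\tau=\kappa m/\log J$, let $y(X)$ maximize

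$$
\kappa\,\Phi(c_y)-\langle f_y,\mu\rangle-\tau\sum_jy_j\log y_j .
$$

The first two terms are concave in $y$. The entropy term makes the maximizer unique and interior, and makes the Hessian negative definite. By the implicit function theorem $y(X)$ is smooth, and hence so is $\nu(X)=\mathsf M(c_{y(X)})$. Its size is bounded by Lemma 2.

The first-order condition says that $y_j$ is proportional to $\exp(\langle f^j,\nu-\mu\rangle/\tau)$. Using Lemma 2 once more,

$$
\max_j\,\langle f^j,\nu-\mu\rangle\le\langle f_y,\nu-\mu\rangle+\tau\log J\le9\kappa m+\kappa m=\eta m .
$$

The list contains both signs of $\ell$ and of every $\Delta_\pi$, so this proves the theorem. ∎
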